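# No Generalized Gamma Kernel Makes the Split-Sample Symmetry Statistic a Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The split-sample symmetry test rejects for large values of a quadratic form in an asymmetric kernel. This paper asks whether a generalized gamma kernel can be chosen so that the population form is never negative. The answer is no, for all continuous parameter functions under which the kernel depends on the design point. Negative values occur on every interval on which the kernel varies, even when any finite number of moments are matched. In the log-normal limit of the family, exactly one one-parameter family of nonconstant kernels is an exception. With a fixed smoothing parameter, the power of the test therefore tends to zero against some smooth asymmetric density. For the gamma, modified gamma and Nakagami-$m$ kernels, every bounded nonrandom sequence of smoothing parameters admits one asymmetric density, possibly unbounded at the origin, against which the power tends to zero along a subsequence.

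**Keywords:** asymmetric kernel; consistency; entire function; generalized gamma kernels; positive definiteness; symmetry test; two-sample test

**MSC:** 62G10; 62G20; 30D20

**JEL:** C12; C14

## 1. Introduction

Symmetry of a distribution is a common identifying restriction in econometrics. Kernel tests of it, such as that of Ahmad and Li [1], are attractive because they estimate a distance from the null and so need no prior idea of the alternative. Fernandes, Mendes and Scaillet [2] split the sample by sign and compare the two halves using the gamma ("G") kernel of Chen [3], with either a vanishing or a fixed smoothing parameter. Hirukawa and Sakudo [4] ("HS" hereafter) extend this split-sample symmetry test ("SSST") to the generalized gamma ("GG") kernels of [5]. They show consistency when the smoothing parameter vanishes and both half-densities are twice continuously differentiable on $[0,\infty)$.

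Let $f$ and $g$ be the probability density functions ("pdfs") of the two halves. Let $K(y;x)$ be the kernel at design point $x$ and data point $y$. The SSST is motivated by $\int(f-g)^2$, but at a given smoothing parameter it estimates

$$Q(f-g)=\iint K(y;x)\{f(x)-g(x)\}\{f(y)-g(y)\}\,dx\,dy. \tag{1}$$

The test is one-sided, so it relies on (1) being positive under asymmetry. The GG family has three parameters, each a function of the design point. Can this freedom be used to guarantee the sign?

For other kernels the issue is well understood. Anderson, Hall and Titterington [6] study two-sample tests with a fixed bandwidth. When the kernel is symmetric and positive definite, (1) is a squared maximum mean discrepancy (Gretton *et al.* [7]), and for convolution kernels the Fourier transform decides whether it is a metric (Sriperumbudur *et al.* [8]). Cheng, Cloninger and Coifman [9] obtain positivity from an asymmetric kernel by composing it with its transpose, which the SSST does not do. Work on the gamma-type kernels themselves has concentrated on estimation (e.g., Igarashi and Kakizawa [10]; Ouimet [11]). We know of no earlier result on the sign of (1) for them.

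This paper settles the question for the entire GG family and for its log-normal ("LN") limit. The difficulty is that the parameter functions are arbitrary and only continuous, so no transform diagonalizes (1). We show that positivity transfers analyticity from the data point to the design point. The parameters then become entire functions, and value distribution theory excludes every GG kernel.

That positivity interacts with analytic continuation is classical for symmetric kernels; see Bergman and Schiffer [12], FitzGerald [13], Donoghue [14], and Buescu, Paixão and Oliveira [15]. Lemma A3(a) below is an instance of that principle. The Gaussian form of our exception is in the spirit of Marcinkiewicz's theorem [16].

Section 2 describes the kernels. Section 3 gives the classification, Section 4 derives its consequences for power, and Section 5 concludes. All proofs are in the Appendix.

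Throughout, $J\subset(0,\infty)$ is a compact interval of positive length, $m\ge0$ is an integer, and $C$ is a generic positive constant. We also write $Q(\mu)=\iint K(y;x)\,d\mu(x)\,d\mu(y)$ for a signed measure $\mu$.

## 2. Kernels of GG and LN Types

**Definition 1.** A kernel is of *GG type* on $J$ if

$$K(y;x)=\frac{|\gamma|\lambda^{\rho}}{\Gamma(\rho)}\,y^{\rho\gamma-1}\exp(-\lambda y^{\gamma}),\qquad y>0,$$

where $\rho>0$, $\lambda>0$ and $\gamma\ne0$ are continuous functions of $x\in J$. It is of *LN type* on $J$ if $K(\cdot;x)$ is the log-normal pdf with continuous log-mean $\xi(x)$ and continuous log-variance $\sigma^2(x)>0$. It is *nonconstant* if $K(\cdot;x)$ is not the same pdf for all $x\in J$.

For each value of the smoothing parameter $b$, every kernel in Definition 1 of HS is of GG type. It is nonconstant on every interval in the region where its mean equals $x$. We impose none of the five conditions of that definition, and we allow negative exponents $\gamma$ as in [10]. The Weibull and inverse gamma kernels are thus covered.

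Three examples recur below. The G kernel has $(\rho,\lambda,\gamma)=(x/b+1,1/b,1)$. For the other two, put $a_b(x)=x/b$ if $x\ge2b$ and $a_b(x)=x^2/(4b^2)+1$ otherwise. The modified gamma ("MG") and Nakagami-$m$ ("NM") kernels have $\rho\gamma=a_b(x)$ and mean $b\,a_b(x)$, with $\gamma=1$ and $\gamma=2$, respectively. All three are nonconstant on every interval.

## 3. Sign of the Population Statistic

### 3.1. Kernels of GG Type

We ask for much less than positivity against all alternatives.

**Definition 2.** A kernel is *$m$-positive on $J$* if $Q(f-g)\ge0$ for all $C^\infty$ pdfs $f,g$ that are supported in $J$ and have the same first $m$ moments.

The requirement weakens as $J$ shrinks or $m$ grows. Nevertheless, it cannot be met.

**Theorem 1.** *For every $J$ and $m$, no nonconstant kernel of GG type on $J$ is $m$-positive on $J$.*

An elementary example shows how the sign can go wrong. For the G kernel, uniformly on $J\times J$ as $b\to\infty$,

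$$bK(y;x)=1+b^{-1}x\log y+\{\text{terms in }x\text{ alone or }y\text{ alone}\}+O(b^{-2}\log^2b).$$

If $X$ and $Y$ take values in $J$ and have laws $F$ and $G$, then

$$b^2Q(F-G)\to(EX-EY)(E\log X-E\log Y).$$

Let $X$ equal $1$ or $4$ with probabilities $3/5$ and $2/5$, and let $Y=2$. The limit is $-(\log2)/25$. Theorem 1 shows that negative values persist at every $b$ and under every reparametrization.

### 3.2. Kernels of LN Type

The LN distribution is a limit of GG distributions as $\gamma\to0$. An exception appears in this limit.

**Theorem 2.** *For every $J$ and $m$, a nonconstant kernel of LN type on $J$ is $m$-positive on $J$ if and only if $\sigma$ is constant and $\xi(x)=\log x+\sigma^2/2$, that is,*

$$K(y;x)=\frac{e^{-\sigma^2/8}}{\sigma\sqrt{2\pi xy}}\exp\left\{-\frac{(\log y-\log x)^2}{2\sigma^2}\right\}. \tag{2}$$

We make two remarks. First, an LN kernel whose mean, median or mode equals $x$ is never $m$-positive. Second, (2) is poorly suited to symmetry testing. If $X_1,X_2$ are independent with a pdf $f$ that is continuous and positive at the origin, then

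$$E\{K^2(X_1;X_2)\}=C\iint e^{-(u-v)^2/\sigma^2}f(e^u)f(e^v)\,du\,dv=\infty .$$

## 4. Consequences for the Power of the SSST

### 4.1. Fixed Smoothing Parameter

Let $U_1,\dots,U_N$ be a random sample from the pdf that equals $f(u)/2$ for $u>0$ and $g(-u)/2$ for $u<0$. Symmetry means $f=g$. Let $X_1,\dots,X_{n_1}$ be the positive observations and $Y_1,\dots,Y_{n_2}$ the absolute values of the negative ones, each in the order observed. The statistic in Equation (3) of HS is

$$I_N=\sum_{i\ne j}\frac{K(X_i;X_j)}{n_1^2}+\sum_{i\ne j}\frac{K(Y_i;Y_j)}{n_2^2}-\sum_{i\ne j}\frac{K(X_i;Y_j)}{n_1n_2}-\sum_{i\ne j}\frac{K(Y_i;X_j)}{n_1n_2}.$$

**Assumption 1.** The smoothing parameter $b_N$ is nonrandom. The test rejects when $I_N>c_N$, where $Nb_Nc_N$ is bounded from below in probability.

This covers the normal critical value at any level below $1/2$ with any variance estimator, because then $c_N\ge0$. For fixed $b$, it also covers every stochastically bounded critical value for $NI_N$.

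**Corollary 1.** *Let Assumption 1 hold with $b_N$ fixed, and let the kernel be nonconstant and of GG type on $J$. For every $m$ there is an asymmetric $C^\infty$ pdf, supported in $(-J)\cup J$ and with vanishing odd moments up to order $m$, against which the power tends to zero.*

### 4.2. Varying Smoothing Parameter

Letting $b_N$ shrink moves the defect toward the origin without removing it.

**Assumption 2.** The kernel with smoothing parameter $b$ is $b^{-1}K_1(y/b;x/b)$. Here $K_1$ is of GG type on every $J$, is bounded on $(0,\infty)^2$, and tends to zero as $\max(x,y)\to\infty$.

The G, MG and NM kernels satisfy this assumption. Their parameters extend continuously to $x=0$ with $\rho\gamma\ge1$, which handles bounded $x$. For large $x$, a log-concave pdf is bounded by the reciprocal of its standard deviation, and their variances at $b=1$ are $x+1$, $x$ and $x/2+O(1)$, respectively.

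**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) If $b_N$ is bounded, then there is an asymmetric pdf, not depending on $N$ and $C^\infty$ away from the origin, under which $\liminf_{N\to\infty}\Pr(I_N>c_N)=0$.*

*(ii) If $b_N\to0$ and $Nb_N^2\to\infty$, then there are uniformly bounded $C^\infty$ pdfs $f_N$ and $g$ on $[0,\infty)$ under which the power of the SSST tends to zero, while that of the two-sample Kolmogorov–Smirnov test tends to one.*

The pdf in (i) may be unbounded at the origin, so there is no conflict with the consistency result of HS. Part (ii) includes nonrandom smoothing parameters of order $N^{-4/9}$, the order used in their simulations.

### 4.3. Comparison with a Positive Definite Kernel

The alternatives in Theorem 3 can be detected with the same amount of smoothing. Average the G kernels with design points $0,b,2b,\dots$ using Poisson$(x/b)$ weights. By Weber's integral for Bessel functions ([17], Section 13.31), the result is

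$$K_B(y;x)=\frac1b e^{-(x+y)/b}I_0\!\left(\frac{2\sqrt{xy}}b\right)=\int_0^\infty e^{-b\tau}J_0(2\sqrt{\tau x})J_0(2\sqrt{\tau y})\,d\tau. \tag{3}$$

The associated form $Q^B_b$ is not new. It is the Hankel transform discrepancy of Baringhaus and Kolbe [18], who prove consistency for a fixed weight. For comparison, we record a version with varying $b_N$.

**Proposition 1.** *Compute $I_N$ with $K_B$ and a nonrandom $b_N$, and let $c_N$ be its upper $\alpha$-quantile over permutations of the pooled sub-samples. The test has level at most $\alpha$. If $b_N$ is bounded and $Nb_N\to\infty$, its power tends to one for every fixed $f\ne g$. Its power also tends to one under the smoothing parameters and alternatives of Theorem 3(ii).*

## 5. Conclusions

No choice of continuous parameter functions turns the GG-smoothed population statistic into a squared distance. Among nonconstant kernels of GG or LN type, only (2) has the required sign, even locally and after moments are matched. For the G, MG and NM kernels, no bounded nonrandom smoothing sequence makes the SSST consistent against all asymmetric densities. These are existence results. They do not measure how large the negative values are in the interior for small $b$, and they do not cover data-driven smoothing parameters.

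## Appendix A. Proofs

### Appendix A.1. Preliminaries

Put $u=\log x$, $v=\log y$, $\Omega=\log J$ and $k(u,v)=K(e^v;e^u)$. All parameters are now regarded as functions of $u$. Let $p(t)=t(t-1)\cdots(t-m)$, so that the null space of $p(\partial)$ is $\mathcal N=\operatorname{span}\{1,e^u,\dots,e^{mu}\}$. Then $m$-positivity is equivalent to

$$\iint k\,d\mu\,d\mu\ge0\quad\text{for every finite signed measure }\mu\text{ on }\Omega\text{ annihilating }\mathcal N. \tag{A1}$$

Indeed, an affine contraction and a mollification in $x$ approximate such a measure weakly by smooth functions with vanishing moments of orders $0,\dots,m$ and support inside $J$. Each such function is a multiple of a difference of two smooth pdfs supported in $J$.

Let $\mathcal E_0$ be the polynomials. Let $\mathcal E_1$ and $\mathcal E_2$ be the entire functions, of one or two variables, that are bounded on balls of radius $r$ by $\exp\{C(1+r)^C\}$ and $\exp\exp\{C(1+r)^C\}$, respectively. These classes are rings closed under differentiation and integration. We use four standard facts, of which the first three concern functions of one variable.

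- **(F1)** For $\nu=1,2$, an entire quotient of members of $\mathcal E_\nu$ lies in $\mathcal E_\nu$. If $\phi$ is entire and $e^\phi\in\mathcal E_\nu$, then $\phi\in\mathcal E_{\nu-1}$. These follow from Nevanlinna's first main theorem and the Borel–Carathéodory inequality [19,20].
- **(F2)** A nonzero $\Phi\in\mathcal E_1$ satisfies $|\Phi(z)|\ge\exp(-|z|^C)$ for all large $z$ outside a union of discs with summable radii ([20], Chapter VIII).
- **(F3)** (Borel; [21], Chapter VII.) If $\phi_1,\dots,\phi_n$ are entire with nonconstant pairwise differences, then $e^{\phi_1},\dots,e^{\phi_n}$ are linearly independent. If the $\phi_j$ are polynomials, independence also holds with polynomial coefficients.
- **(F4)** A function on a constructible subset of $\mathbb C^n$ whose graph is constructible is rational on each of finitely many constructible pieces ([22], Section 3.2). In particular, this holds for the inverse of an injective rational map.

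In the next three lemmata, $K$ is nonconstant, $m$-positive on $J$, and of GG or LN type. We set $\nu=2$ for the GG type and $\nu=1$ for the LN type.

**Lemma A1.** *The function $h=p(\partial_v)k$ extends from $\Omega\times\mathbb C$ to a member of $\mathcal E_\nu$ on $\mathbb C^2$.*

Two pdfs on $(0,\infty)$ that differ by a polynomial coincide, and no pdf on $(0,\infty)$ is a polynomial. Hence $h(u,\cdot)$ is not identically zero, and it determines $K(\cdot;e^u)$. By Lemma A1, $K$ is therefore nonconstant on every subinterval of $J$. Likewise, if $K$ equals (2) on a subinterval, it does so on $J$. We may thus shrink $J$ freely. We may also replace $K(y;x)$ by $cK(cy;cx)$ for $c>0$, which preserves all hypotheses and leaves (2) unchanged.

**Lemma A2.** *After rescaling and shrinking $J$, $k$ extends to an entire function on $\mathbb C^2$. Moreover:*

*(a) For the LN type, $s=1/\sigma$ and $t=\xi/\sigma$ are polynomials.*

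*(b) For the GG type, $\gamma$ is a polynomial, and $\rho$, $\lambda$ and $A=|\gamma|\lambda^\rho/\Gamma(\rho)$ extend to entire functions. If $\rho$ is constant, then $\lambda,A\in\mathcal E_1$. Otherwise $\ell=\log\lambda$ is a polynomial.*

**Lemma A3.** *For this extension, let $H=p(\partial_z)p(\partial_\zeta)k$ and $\Sigma(z,\zeta)=H(z,\zeta)+H(\zeta,z)$. Then $H\not\equiv0$, and the following hold.*

*(a) $\Sigma(z,\bar z)=2\operatorname{Re}H(z,\bar z)\ge0$ and $|\Sigma(z,\zeta)|^2\le\Sigma(z,\bar z)\Sigma(\zeta,\bar\zeta)$.*

*(b) If $Z=\{z:k(z,\cdot)\equiv0\}$, then $\{k(\cdot,z):z\in Z\}$ spans a finite-dimensional space.*

*(c) Suppose that $H(z,\bar z)=R(z,\bar z)e^{\phi(z,\bar z)}$ on a line or circle, where $\phi$ is entire and $R$ is a polynomial of degree at most $d$ that does not vanish identically there. Then $\operatorname{Im}\phi(z,\bar z)$ oscillates by at most $2\pi(2d+1)$ on that curve.*

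*(d) If $H=Re^\phi$ with $R\in\mathcal E_1$ and $\phi$ entire, then $|\operatorname{Im}\phi(z,\bar z)|\le C(1+|z|)^C$.*

#### Appendix A.1.1. Proof of Lemma A1

Write $\Omega=[u_0,u_1]$ and $\omega(u)=\{(u-u_0)(u_1-u)\}^{m+2}$. The orthonormal Jacobi polynomials $\pi_j$ for $\omega$ satisfy $|\pi_j(z)|\le\{C(1+|z|)\}^{j+1}$ by their three-term recurrence. Define

$$d\mu_j=p(-\partial)(\omega\pi_j)\,du,\qquad c_{ij}=\iint k(u,v)\,d\mu_i(u)\,d\mu_j(v).$$

The total variation of $\mu_j$ is at most $C^{j+1}$. Integration by parts shows that $\mu_j$ annihilates $\mathcal N$ and that

$$c_{ij}=\int\left\{\int h(u,v)\pi_j(v)\omega(v)\,dv\right\}d\mu_i(u).$$

By orthogonality, we may subtract from $h(u,\cdot)$ its Taylor polynomial of degree $j-1$.

Uniformly in $u\in\Omega$, $|h(u,v)|$ is at most $\exp\exp\{C(1+|v|)\}$ for the GG type and at most $\exp\{C(1+|v|^2)\}$ for the LN type. Put $L_j=\log(j+3)$ and $L_j=(j+3)^{1/2}$, respectively. For a small fixed $\epsilon>0$, we have $|h(u,v)|\le C^{j+1}$ on $|v|=\epsilon L_j$. Cauchy's estimate for the Taylor remainder gives

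$$|c_{ij}|\le C^{i+j+1}L_j^{-j}, \tag{A2}$$

where finitely many small $j$ are absorbed into $C$.

By (A1), the matrix $(c_{ij}+c_{ji})$ is positive semidefinite. Therefore

$$|c_{ij}|\le|c_{ji}|+2\sqrt{c_{ii}c_{jj}}\le C^{i+j+1}L_i^{-i/2}.$$

Taking the geometric mean with (A2) yields $|c_{ij}|\le C^{i+j+1}L_i^{-i/4}L_j^{-j/4}$. The $i$th term of $\sum_i(Cr)^iL_i^{-i/4}$ is at most $2^{-i}$ once $L_i\ge(2Cr)^4$. It follows that

$$H_0(z,\zeta)=\sum_{i,j}c_{ij}\pi_i(z)\pi_j(\zeta)\in\mathcal E_\nu .$$

Variation of constants gives $h_0\in\mathcal E_\nu$ with $p(\partial_z)h_0=H_0$. By construction, $\iint(h-h_0)\pi_j\omega\,dv\,d\mu_i=0$ for all $i,j$. Hence $(h-h_0)(\cdot,v)$ is annihilated by every $\mu_i$, for each $v\in\Omega$. Polynomials are dense in $C^{m+1}(\Omega)$, so $p(\partial_u)(h-h_0)=0$ in the sense of distributions. Thus

$$h-h_0=\sum_{j=0}^me^{ju}r_j(v).$$

Evaluating at $m+1$ distinct values of $u$ and solving the Vandermonde system shows that each $r_j$ extends to a member of $\mathcal E_\nu$. The identity then holds for all $v\in\mathbb C$. ∎

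#### Appendix A.1.2. Proof of Lemma A2

**Step 1: The parameters are meromorphic.** Write $k(u,v)=k(u,0)\exp\{\psi_{\theta(u)}(v)\}$, where

$$\begin{aligned}
\text{GG:}\quad&\psi_\theta(v)=av-\lambda(e^{\gamma v}-1),&&\theta=(a,\lambda,\gamma),\quad a=\rho\gamma-1;\\
\text{LN:}\quad&\psi_\theta(v)=av-\tau v^2/2,&&\theta=(a,\tau),\quad a=st-1,\quad\tau=s^2.
\end{aligned}$$

By rescaling and shrinking, we may assume that $h(u,0)\ne0$ on $\Omega$. There are polynomials $\chi_n$ such that $\partial^np(\partial)e^{\psi_\theta}$ equals $\chi_n(\theta)$ at $v=0$. Let $\Theta$ be the set of complex $\theta$ with $\lambda\gamma\chi_0\ne0$ for the GG type, or $\tau\chi_0\ne0$ for the LN type.

The map $\theta\mapsto(\chi_n/\chi_0)_{n\ge1}$ is injective on $\Theta$. Indeed, equal images give $e^{\psi_\theta}-ce^{\psi_{\theta'}}\in\mathcal N$ for some $c$, and (F3) forces $\theta=\theta'$. Apply Hilbert's basis theorem to the polynomials $\chi_n(\theta)\chi_0(\theta')-\chi_n(\theta')\chi_0(\theta)$. It shows that finitely many coordinates already give an injective map.

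Let $\mathcal M$ be the field of quotients of one-variable members of $\mathcal E_\nu$. At $\theta(u)$, the coordinates equal $\partial_v^nh(u,0)/h(u,0)$, which lie in $\mathcal M$. By (F4), at each $u$ one of finitely many rational formulae recovers $\theta(u)$ from them. One formula applies on a dense subset of some subinterval. By continuity, after shrinking $\Omega$, the components of $\theta$ lie in $\mathcal M$. So do $k(u,0)=h(u,0)/\chi_0(\theta(u))$ and all $\partial_v^nk(u,0)$.

**Step 2: The exponent is entire.** Solve $p(\partial_v)k=h$ with these initial values. This gives $k(z,v)=k_*(z,v)/D(z)$ with $k_*,D\in\mathcal E_\nu$. For $z$ outside a discrete set, $k_*(z,\cdot)$ is a nonzero multiple of $e^{\psi_{\theta(z)}}$ and has no zeros.

At an exceptional point $z_0$, divide $k_*$ by the highest power of $z-z_0$ that divides it. By Hurwitz's theorem, the quotient has no zeros on $\{z_0\}\times\mathbb C$. Hence $k(z,v)/k(z,0)$ extends to a zero-free entire function on $\mathbb C^2$. Its logarithm $\psi(z,v)=\psi_{\theta(z)}(v)$ is entire, and (F1) gives

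$$\psi(\cdot,v)\in\mathcal E_{\nu-1}\quad\text{for each }v. \tag{A3}$$

**Step 3: The LN type.** By (A3), $a$ and $\tau$ are polynomials. On $\Omega$ we have $k(u,0)=(2\pi)^{-1/2}se^{-t^2/2}$, where $s^2=\tau$ and $t^2=(a+1)^2/\tau$. Taking logarithmic derivatives shows that $(t^2)'$ has at most simple poles, so $t^2$ has none. Thus $s=\sqrt{2\pi}\,k(\cdot,0)e^{t^2/2}$ and $t=(a+1)/s$ are meromorphic, and their squares are polynomials. They are therefore polynomials.

**Step 4: The GG type.** The function $\partial_v^2\psi=-\lambda\gamma^2e^{\gamma v}$ is entire. Comparing $v=0$ and $v=1$ shows that $e^\gamma$ is meromorphic, so $\gamma$ has no poles. By (A3), the second difference

$$\psi(\cdot,v+2)-2\psi(\cdot,v+1)+\psi(\cdot,v)=-\lambda(e^\gamma-1)^2e^{\gamma v}$$

lies in $\mathcal E_1$ for each $v$. By (F1), $\gamma$ is a polynomial, and $\lambda$ is a quotient of members of $\mathcal E_1$.

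Now use the normalizing constant. With $k_0=k(\cdot,0)$ and $\Psi=\Gamma'/\Gamma$, we have on $\Omega$

$$\frac{k_0'}{k_0}=\frac{\gamma'}\gamma+\rho\frac{\lambda'}\lambda-\lambda'+\rho'\{\log\lambda-\Psi(\rho)\}. \tag{A4}$$

Suppose that $\rho$ is constant. Then $\lambda'$ has at most simple poles, so $\lambda$ is entire and lies in $\mathcal E_1$. The function $\lambda^\rho=\pm\Gamma(\rho)k_0e^\lambda/\gamma$ has a meromorphic continuation whose modulus is $|\lambda|^\rho$. Since $\rho>0$, it lies in $\mathcal E_1$, and so does $A$.

Suppose that $\rho$ is nonconstant. Then (A4) gives $\log\lambda=\Psi(\rho)+\Phi$ on $\Omega$, with $\Phi$ meromorphic on $\mathbb C$. Hence $\{\Psi(\rho)\}'=\lambda'/\lambda-\Phi'$ away from the poles of $\rho$. Near a pole, $\rho$ takes all large negative integer values, so poles of the left side would accumulate there. This is impossible for the right side, and thus $\rho$ is entire.

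Now $\ell=\Psi(\rho)+\Phi$ and $e^\ell=\lambda$ are both meromorphic, so $\ell$ is entire. By (F1) it is a polynomial, and $A=\pm\gamma e^{\rho\ell}/\Gamma(\rho)$ is entire.

In every case, the explicit formula for $k$ is now entire. ∎

#### Appendix A.1.3. Proof of Lemma A3

If $H\equiv0$, then the functions $h(u,\cdot)$ span a finite-dimensional space, and so do the functions $k(u,\cdot)$. This contradicts (F3), because $\theta(u)$ takes infinitely many values.

Let $S(z,\zeta)=k(z,\zeta)+k(\zeta,z)$. Let $\Pi$ be interpolation by $\mathcal N$ at $m+1$ points of $\Omega$, and obtain $S^0$ by applying $1-\Pi$ to $S$ in both variables. By (A1), $S^0$ is a positive semidefinite kernel on $\Omega$. Limits of divided differences show that its matrix of Taylor coefficients at a diagonal point of $\Omega^2$ is positive semidefinite. Hence $S^0(z,\bar\zeta)$ is a Hermitian positive semidefinite kernel on $\mathbb C$. Since $\Sigma=p(\partial_z)p(\partial_\zeta)S^0$, the same is true of $\Sigma(z,\bar\zeta)$. This gives (a).

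For (b), let $\mu=\sum_jt_j\delta_{z_j}$ be supported in $Z$ and annihilate $\mathcal N$. The set $Z$ is closed under conjugation, so

$$\sum_{i,j}t_i\bar t_jS^0(z_i,\bar z_j)=\sum_{i,j}t_i\bar t_jS(z_i,\bar z_j)=0 .$$

The Cauchy–Schwarz inequality gives $\sum_jt_jS^0(z_j,\cdot)=0$. Therefore $\sum_jt_jk(\cdot,z_j)=\sum_jt_jS(z_j,\cdot)\in\mathcal N$. The span in (b) thus has dimension at most $2m+2$.

For (c) and (d), fix a constant $c\ne0$ and consider an arc on which $\operatorname{Re}\{cR(z,\bar z)\}$ has no zero. On this arc, $\arg R$ oscillates by at most $\pi$. By (a), so does $\arg H$. Hence $\operatorname{Im}\phi$ oscillates by at most $2\pi$.

In (c), choose $c$ so that $\operatorname{Re}(cR)$ is not identically zero on the curve. It then has at most $2d$ zeros there.

In (d), choose $c$ and $z_0$ with $\operatorname{Re}\{cR(z_0,\bar z_0)\}\ne0$. Along $z=z_0+re^{i\vartheta}$, this real part is the restriction of an entire function of $r$ whose $\mathcal E_1$ bound is uniform in $\vartheta$. Jensen's formula bounds the number of its zeros in $[0,r]$ by $C(1+r)^C$. ∎

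### Appendix A.2. Proof of Theorem 1

Suppose that a nonconstant kernel of GG type is $m$-positive. By Lemma A2,

$$k(z,\zeta)=A(z)e^{\varphi(z,\zeta)},\qquad\varphi(z,\zeta)=a(z)\zeta-w(z,\zeta),\qquad w(z,\zeta)=\lambda(z)e^{\gamma(z)\zeta}.$$

All these functions are entire and are real for real arguments. The set $Z$ is the zero set of $A$. We reach a contradiction in three steps.

**Step 1: $\rho$ is constant.** Call $v$ and $v'$ equivalent if $\varphi(\cdot,v)-\varphi(\cdot,v')$ is constant. By Lemma A3(b) and (F3), $Z$ meets only finitely many classes. If $\rho$ is nonconstant, then $Z$ contains every point where $\rho\in\{0,-1,-2,\dots\}$, and so $Z$ is infinite by Picard's theorem.

First let $\gamma$ be nonconstant, and suppose that four distinct points $v_1,\dots,v_4$ are equivalent. For $j=3,4$, let $D_j(t)$ be the second divided difference of $v\mapsto e^{tv}$ at $v_1,v_2,v_j$. Taking the same divided differences of $\varphi$ shows that $\lambda D_3(\gamma)$ and $\lambda D_4(\gamma)$ are constants. They are nonzero, because no factor vanishes identically. Then $D_3$ and $D_4$ are proportional, although only $D_4$ contains $e^{tv_4}$.

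Thus each class has at most three points, and $Z$ is finite. Consequently $\rho$ is constant and $\lambda$ has finitely many zeros. By (F1),

$$\lambda=Pe^{q}\quad\text{for real polynomials }P\not\equiv0\text{ and }q,\qquad\text{if }\gamma\text{ is nonconstant}. \tag{A5}$$

Next let $\gamma$ be constant, and suppose that $\rho$ is nonconstant. Then $Z$ contains two distinct equivalent points, which gives $a=c_1\lambda+c_2$. Since $a=\rho\gamma-1$ is nonconstant, $c_1\ne0$ and the polynomial $\ell$ is nonconstant. Now

$$\varphi(z,v)=\lambda(z)(c_1v-e^{\gamma v})+c_2v,$$

so the classes are the level sets of $c_1v-e^{\gamma v}$. By Jensen's formula, $Z$ has $O(r)$ points in $|z|\le r$. However, for every large integer $n$, the function $\rho=(c_1e^\ell+c_2+1)/\gamma$ equals $-n$ at a point of modulus $O(\log n)$. These points are distinct and lie in $Z$, a contradiction.

**Step 2: $w$ is symmetric.** Since $\rho$ is constant, $H=Re^{-w}$ with $R,w\in\mathcal E_1$ and $R\not\equiv0$. By Lemma A3(d),

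$$|\operatorname{Im}w(z,\bar z)|\le C(1+|z|)^C. \tag{A6}$$

For all but finitely many $v\in\Omega$, neither $R(\cdot,v)$ nor $R(v,\cdot)$ vanishes identically. Call such $v$ regular.

*Case 1: $\gamma$ is constant.* Put $\Lambda(z)=\lambda(z)e^{-\gamma z}$, so that $w(z,\bar z)=\Lambda(z)e^{2\gamma\operatorname{Re}z}$. By (A6) and the gradient estimate for harmonic functions on unit discs,

$$|\Lambda'(z)|\le C(1+|z|)^Ce^{-2\gamma\operatorname{Re}z}.$$

By Liouville's theorem, $\Lambda'e^{2\gamma z}$ is a polynomial. Integrating gives $\lambda(z)=ce^{\gamma z}+P(z)e^{-\gamma z}$ for a constant $c$ and a polynomial $P$.

Suppose that $P\not\equiv0$, and fix a regular $v$. On the half-plane $\operatorname{Re}(\gamma z)\le0$, both $w(z,\bar z)$ and $w(v,z)$ are polynomially bounded. On that half-plane, Lemma A3(a) therefore gives

$$|H(z,v)|\le|\Sigma(z,v)|+|H(v,z)|\le\exp\{C(1+|z|)^C\}. \tag{A7}$$

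Along $z=-r/\gamma+i\eta$ with $r\to\infty$, we have

$$-w(z,v)=-P(z)e^{\gamma v}e^{r}e^{-i\gamma\eta}+O(1).$$

For $\eta$ in a nonempty open periodic set, its real part eventually exceeds a positive multiple of $e^r$. This set has infinite measure, so one such line misses the exceptional discs of (F2) for $R(\cdot,v)$. On that line, $|H(z,v)|\ge\exp(e^r/C-Cr^C)$ for large $r$, contradicting (A7). Hence $P\equiv0$ and $w=ce^{\gamma(z+\zeta)}$.

*Case 2: $\gamma$ is nonconstant.* By (A5), $w(z,\bar z)=P(z)e^{T(z)}$, where $T(z)=q(z)+\gamma(z)\bar z$. This is a polynomial of degree $d\ge2$ in $z_1=\operatorname{Re}z$ and $z_2=\operatorname{Im}z$.

Consider a ray along which $\operatorname{Re}T\to+\infty$. By (A6), $\operatorname{Im}(Pe^{i\operatorname{Im}T})\to0$ along it. Far out on the ray, $|P|$ is bounded away from zero and $\arg P$ converges. Hence the polynomial $\operatorname{Im}T$ is constant on the ray. Then $\operatorname{Im}(Pe^{i\operatorname{Im}T})$ is a polynomial tending to zero, so $w(z,\bar z)$ is real on the whole ray. If such rays cover a nonempty open set, then $w(z,\bar z)=w(\bar z,z)$ there, and $w$ is symmetric.

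If $d\ge3$, the leading part of $\operatorname{Re}T(re^{i\vartheta})$ is

$$r^d\{q_d\cos d\vartheta+\gamma_{d-1}\cos(d-2)\vartheta\},$$

where subscripts denote coefficients. It is nonzero and has mean zero in $\vartheta$, so it is positive on an open arc. The preceding argument applies.

If $d=2$, then $\operatorname{Re}T=c_0+c_1z_1+c_2z_1^2+c_3z_2^2$. Unless this is bounded above, it tends to $+\infty$ along all rays in some horizontal or vertical direction, and the argument applies again.

It remains to treat the case in which $\operatorname{Re}T$ is bounded above. Then $w(z,\bar z)$ is polynomially bounded, so $\Sigma\in\mathcal E_1$ by Lemma A3(a). For regular $v$, put $\Phi_1=H(\cdot,v)$, $\Phi_2=H(v,\cdot)$ and $\Phi=\Phi_1+\Phi_2\in\mathcal E_1$. By (F1), $\Phi_2\notin\mathcal E_1$, because $w(v,\cdot)$ is not a polynomial. Each $M_i=\Phi_i'/\Phi_i$ is a quotient of members of $\mathcal E_1$, and

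$$\Phi'-M_1\Phi=(M_2-M_1)\Phi_2 .$$

Thus (F1) forces $M_1=M_2$, so $\Phi_1$ and $\Phi_2$ are proportional. By (F1) again,

$$w(z,v)-w(v,z)=P(z)e^{q(z)+\gamma(z)v}-\lambda(v)e^{\gamma(v)z}$$

is a polynomial in $z$. Since $\lambda(v)\gamma(v)\ne0$, (F3) shows first that the two exponents differ by a constant, and then that this polynomial is zero. This holds for all regular $v$, so $w$ is symmetric.

**Step 3: Symmetry of $w$ is impossible.** The function $\log\lambda(u)+\gamma(u)v$ is symmetric on $\Omega^2$. Its mixed derivative gives $\gamma(u)=\gamma_0+\gamma_1u$, and then $\log\lambda(u)=c+\gamma_0u$. Put

$$\kappa(z,\zeta)=c+\gamma_0(z+\zeta)+\gamma_1z\zeta,\qquad W(\kappa)=\exp(\rho\kappa-e^\kappa)/\Gamma(\rho).$$

Then $k=\pm\gamma(z)e^{-\zeta}W(\kappa)$. Differentiating gives

$$H(z,\zeta)=e^{-\zeta}\sum_{j=0}^{2m+2}P_j(z,\zeta)W^{(j)}(\kappa)$$

for fixed polynomials $P_j$.

The function $\kappa(z,\bar z)$ is constant on vertical lines if $\gamma_1=0$, and on circles centered at $-\gamma_0/\gamma_1$ otherwise. On each such curve, $H(z,\bar z)$ equals $e^{-\bar z}$ times a polynomial whose degree is bounded independently of the curve. The oscillation of $\operatorname{Im}(-\bar z)$ is infinite on a vertical line and equals $2r$ on a circle of radius $r$.

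By Lemma A3(c), $H(z,\bar z)$ must vanish on all these lines, or on all sufficiently large circles. Hence $H\equiv0$, contradicting Lemma A3. ∎

### Appendix A.3. Proof of Theorem 2

The kernel (2) is a Gaussian kernel in $\log x-\log y$ multiplied by $x^{-1/2}y^{-1/2}$. It is therefore positive semidefinite.

Conversely, let a nonconstant kernel of LN type be $m$-positive. By Lemmata A2(a) and A3, $H=Re^\phi$ with a nonzero polynomial $R$, where

$$\phi=-\zeta-B^2/2,\qquad B(z,\zeta)=s(z)\zeta-t(z).$$

Apply Lemma A3(c) to the lines through a point where $R(z,\bar z)\ne0$. The polynomial $\operatorname{Im}\phi(z,\bar z)$ is then bounded. It vanishes on the real axis, so it is zero and $\phi$ is symmetric. With $\tilde B(z,\zeta)=B(\zeta,z)$, this says that

$$(B-\tilde B)(B+\tilde B)=2(z-\zeta).$$

The first factor is divisible by $z-\zeta$. Hence $B-\tilde B=c(z-\zeta)$ and $B+\tilde B=2/c$ for a constant $c$. It follows that $s=-c/2$ is constant and $t(z)=sz+1/(2s)$, which gives (2). The remark after Lemma A1 extends the identity to the original interval. ∎

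### Appendix A.4. Proofs of Corollary 1 and Theorem 3

Put $\delta=f-g$. Suppose that, on a set carrying both pdfs,

$$K\le B_1,\qquad\left|\int\{K(y;x)+K(x;y)\}\delta(y)\,dy\right|\le B_2 .$$

All these objects may depend on $N$, and one may always take $B_2=4B_1$. We claim that

$$I_N=Q(\delta)+O_p(B_2N^{-1/2}+B_1N^{-1}). \tag{A8}$$

Condition on the signs of the observations and put $e_N=1/n_1+1/n_2=O_p(1/N)$. Let $\hat\delta$ be the difference of the two empirical measures. Counting the omitted diagonal terms gives

$$|I_N-Q(\hat\delta)|\le2B_1e_N. \tag{A9}$$

Expand $Q(\hat\delta)$ around $\delta$. The linear term has mean zero and variance at most $B_2^2e_N$. The quadratic term $Q(\hat\delta-\delta)$ is a weighted sum of doubly centered kernels bounded by $4B_1$. Its diagonal part is at most $4B_1e_N$ in absolute value. Its off-diagonal part has mean zero and variance at most $32B_1^2e_N^2$. This proves (A8).

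By Assumption 1, the power tends to zero whenever $Nb_NI_N\to-\infty$ in probability.

**Proof of Corollary 1.** Take $f,g$ from Theorem 1. The kernel is bounded on $J^2$, so (A8) gives $I_N\to Q(\delta)<0$ in probability. For odd $j\le m$, we have $EU_1^j=\frac12\int x^j\delta(x)\,dx=0$. ∎

**Proof of Theorem 3.** Let $Q_b$ be the form at smoothing parameter $b$, and let $B_0=\sup K_1$. Since $K_1$ vanishes at infinity, it is nonconstant on some $J$. By Theorem 1, there are smooth pdfs $f_0,g_0$ supported in $J$ such that $Q_1(\delta_0)=-c<0$, where $\delta_0=f_0-g_0$.

(i) Suppose that a subsequence of $b_N$ tends to $b_*>0$. Take $f(x)=f_0(x/b_*)/b_*$ and define $g$ likewise. By dominated convergence and (A8), $I_N\to-c/b_*$ in probability along that subsequence.

Otherwise $b_N\to0$. For a small $\epsilon>0$, put $a_j=(1-\epsilon)\epsilon^{j-1}$. We choose $N_1<N_2<\cdots$ recursively, write $\beta_j=b_{N_j}$, and set

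$$f(x)=\sum_{j\ge1}\frac{a_j}{\beta_j}f_0\!\left(\frac x{\beta_j}\right),\qquad g(x)=\sum_{j\ge1}\frac{a_j}{\beta_j}g_0\!\left(\frac x{\beta_j}\right).$$

These sums are locally finite on $(0,\infty)$. Split $\beta_jQ_{\beta_j}(f-g)$ into three parts.

- The $j$th component paired with itself contributes $-ca_j^2$.
- The other pairs with both indices at least $j$ contribute at most $B_0(8a_jt_j+4t_j^2)$, where $t_j=\sum_{i>j}a_i=a_j\epsilon/(1-\epsilon)$. Fix $\epsilon$ so that this is at most $ca_j^2/4$ for all $j$.
- In each pair with an index below $j$, one argument of $K_1$ is at least $(\min J)\min_{i<j}\beta_i/\beta_j$. By Assumption 2, these pairs contribute at most $ca_j^2/4$ once $N_j$ is large, whatever the later choices are.

Require also that $N_ja_j^4\ge j$. Then $\beta_jQ_{\beta_j}(f-g)\le-ca_j^2/2$, and in particular $f\ne g$. Applying (A8) with $B_1=B_0/\beta_j$ gives

$$\beta_jI_{N_j}\le-ca_j^2/2+O_p(N_j^{-1/2})=-a_j^2\{c/2+o_p(1)\}.$$

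Hence $N_j\beta_jI_{N_j}\to-\infty$ in probability.

(ii) Let $g(x)=e^{-x}$ and $f_N(x)=e^{-x}+\epsilon\delta_0(x/b_N)$, with $\epsilon>0$ so small that $f_N\ge0$ for all $N$. Then $Q_{b_N}(f_N-g)=-c\epsilon^2b_N$. In (A8) we may take $B_1=B_0/b_N$ and $B_2=4\epsilon B_0$. Since $Nb_N^2\to\infty$, both error terms are $o_p(b_N)$, and $Nb_NI_N\to-\infty$ in probability.

The Kolmogorov distance between the two laws is a positive multiple of $b_N$. The Kolmogorov–Smirnov critical value and the uniform errors of the empirical distribution functions are $O_p(N^{-1/2})=o_p(b_N)$. The power of that test therefore tends to one. ∎

### Appendix A.5. Proof of Proposition 1

Under the null, the pooled observations are exchangeable given the signs, which proves the level.

By (3), $0\le K_B\le1/b$, and $\sqrt{Q_b^B}$ is a seminorm. The weights $1/n_1$ and $-1/n_2$ in $\hat\delta$ sum to zero. Under a random permutation, the product of the weights of two distinct observations therefore has negative mean. Hence the permutation mean of $Q_b^B(\hat\delta)$ is at most $e_N/b$. Markov's inequality and (A9) give

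$$c_N\le(2+1/\alpha)e_N/b_N .$$

The proof of (A8) shows that $Q^B_{b_N}(\hat\delta-\delta)=O_p\{1/(Nb_N)\}$. By the triangle inequality and (A9), the power tends to one whenever $Nb_NQ^B_{b_N}(\delta)\to\infty$.

By (3), $Q_b^B(\delta)$ is nonincreasing in $b$. It vanishes only if $\int J_0(2\sqrt{\tau x})\delta(x)\,dx=0$ for all $\tau$. Taking the Laplace transform in $\tau$ then gives $\int e^{-x/t}\delta(x)\,dx=0$ for all $t>0$, so $\delta=0$. This proves the claim for fixed $f\ne g$. For the alternatives of Theorem 3(ii),

$$Nb_NQ^B_{b_N}(f_N-g)=\epsilon^2Nb_N^2\,Q_1^B(\delta_0)\to\infty .$$

This completes the proof. ∎
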